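\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,graphicx}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wq}{\mathbf{W}^Q}
\newcommand{\Wk}{\mathbf{W}^K}
\newcommand{\Wv}{\mathbf{W}^V}
\DeclareMathOperator{\Attn}{Attn}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\Liploc}{\operatorname{Lip}_{local}(\Attn,\X_0)}

\begin{document}

\title{Attention without Jacobians: Proving the SpecFormer Lipschitz Bound via Comparison with Uniform Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Attention without Jacobians}
\institute{}
\maketitle

\begin{abstract}
Vision Transformers can be made more robust by penalizing the largest singular values of their attention weights. Hu et al.\ justify this method, SpecFormer, by a local Lipschitz bound whose proof computes the Jacobian of self-attention block by block. This paper gives a short, self-contained proof that takes no derivatives. One inequality, obtained from an elementary estimate for the logarithm, is used twice: between the two inputs, and between one input and zero. The result is a stronger bound, which depends on the inputs only through their Frobenius norm. We also show that the published inequality needs a small lower bound on the radius. We determine this threshold exactly, and our proof covers every radius at which the published statement is true.
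\end{abstract}

\section{Introduction}

Vision Transformers (ViTs)~\cite{vit} process an image by applying self-attention~\cite{vaswani} to its patches. Like other neural networks, they can be misled by small input perturbations, so it is useful to know how much an attention layer can amplify one. No global bound exists~\cite{kim}, and the question has to be asked on a ball.

Hu et al.~\cite{hu} answer it in the main theorem of their SpecFormer paper (Theorem~2 there). For $N$ tokens, it asserts that self-attention is Lipschitz on the ball of radius $\delta_0$ around an input $\X_0$, with
\begin{equation}\label{eq:hu}
\Liploc\le N(N+1)R^2\Big[\|\Wv\|_2\|\Wq\|_2\|\Wk\|_2+\|\Wv\|_2\Big].
\end{equation}
Here $R=\|\X_0\|_F+\delta_0$ in the first part of their theorem. In the second part $R=B+\delta_0$, where $B$ bounds the Frobenius norm of all admissible inputs. The proof derives a formula for each of the $N^2$ blocks of the Jacobian and then adds up their norms. Other arguments give better constants, but the ones we know for this metric still differentiate either the whole layer or the softmax inside it.

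In this work, we prove (\ref{eq:hu}) by comparing attention matrices directly. We show that the attention matrices of two nearby inputs are close. Taking one input to be zero, the same inequality bounds the distance from an attention matrix to the uniform one, which has norm $1$. The triangle inequality then gives
\[
\Liploc\le\|\Wv\|_2\Big(1+\tfrac{3}{\sqrt D}\,R^2\,\|\Wq\|_2\|\Wk\|_2\Big),
\]
where $D$ is the head dimension. The entire argument is in Appendix~\ref{app:proof}.

One correction to the statement is unavoidable. The right side of (\ref{eq:hu}) tends to $0$ with $R$, whereas the layer still averages its values near the origin. We show that (\ref{eq:hu}) holds for all weights \emph{if and only if} $N(N+1)R^2\ge1$. The condition is harmless in practice: for $N=197$ it is met once $R\ge0.0051$. Our own bound needs no such condition.

\section{Related Work}

\subsection{Lipschitz Continuity of Softmax}

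Gao and Pavel~\cite{gao} show that softmax is $1$-Lipschitz and co-coercive in the Euclidean norm. Yudin et al.~\cite{yudin} and Nair~\cite{nair} obtain the optimal constant $1/2$. All three work with the softmax Jacobian. It is also classical that the Lipschitz property follows by duality from the strong convexity of negative entropy~\cite{nesterov}. Our proof of Proposition~\ref{prop:sens} is this classical argument written out entry by entry, so that no convex analysis is needed. We claim no novelty for it.

\subsection{Lipschitz Continuity of Self-Attention}

Kim et al.~\cite{kim} computed the block Jacobian on which the proof in~\cite{hu} is based. Castin et al.~\cite{castin} use the differential of the layer to get a bound of order $\sqrt N$ for tokens of bounded norm. Yudin et al.~\cite{yudin} write the Jacobian with Kronecker products and obtain a bound that reflects the attention distribution. Luo et al.~\cite{luo} survey these results. Both \cite{yudin} and \cite{luo} quote the bound of Hu et al.\ without a condition on the radius.

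A shorter and well-known route splits the change of the output into a change of values and a change of attention weights; see, e.g., \cite{edelman,fan} for row-wise norms. Brown et al.~\cite{brown} likewise deduce the Lipschitz continuity of attention from that of softmax, which they prove with its Jacobian and the mean value theorem. Separating an attention matrix into a rank-one part and a remainder is familiar from the study of rank collapse and oversmoothing~\cite{dong,wang}. Our contribution is to combine the two decompositions, so that a single inequality controls everything except a projection. This both shortens the proof and reaches the exact range of (\ref{eq:hu}).

\section{Preliminaries}

An input is a matrix $\X\in\mathbb R^{N\times d}$ whose rows are tokens. Given weights $\Wq,\Wk,\Wv\in\mathbb R^{d\times D}$, put $\A=\Wq(\Wk)^\top/\sqrt D$ and
\[
\bS_\X=\X\A\X^\top,\qquad \bP_\X=\softmax(\bS_\X),\qquad \Attn(\X)=\bP_\X\X\Wv .
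\]
Softmax acts on rows: $\softmax(\bS)_{ij}=e^{S_{ij}}/\sum_k e^{S_{ik}}$.

We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\one\in\mathbb R^N$ for the all-ones vector. Recall that $\|\mathbf M\|_2\le\|\mathbf M\|_F$, and that $\|\mathbf M\mathbf M'\|_F$ is at most both $\|\mathbf M\|_2\|\mathbf M'\|_F$ and $\|\mathbf M\|_F\|\mathbf M'\|_2$. Throughout,
\[
a=\|\A\|_2\le\|\Wq\|_2\|\Wk\|_2/\sqrt D\le\|\Wq\|_2\|\Wk\|_2 .
\]

\section{Theoretical Analysis}

As in~\cite{hu}, inputs and outputs carry the Euclidean norm of their entries, that is, the Frobenius norm.

\begin{definition}[Local Lipschitz Constant]
For $\delta_0>0$, let $B_2(\X_0,\delta_0)=\{\X:\|\X-\X_0\|_F\le\delta_0\}$ and
\[
\Liploc=\sup_{\substack{\X,\Y\in B_2(\X_0,\delta_0)\\ \X\ne\Y}}\frac{\|\Attn(\X)-\Attn(\Y)\|_F}{\|\X-\Y\|_F}.
\]
\end{definition}

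We estimate this quotient directly, with the following inequality as the only tool.

\begin{proposition}[Sensitivity of the Attention Matrix]\label{prop:sens}
For all $\X,\Y\in\mathbb R^{N\times d}$,
\begin{equation}\label{eq:sens}
\|\bP_\X-\bP_\Y\|_F\le a\,\big(\|\X\|_2+\|\Y\|_2\big)\,\|\X-\Y\|_F .
\end{equation}
\end{proposition}

\paragraph{Viewing Self-Attention as a Perturbation of Averaging.}
At the zero input all scores vanish, so the attention matrix is $\bP_0=\frac1N\one\one^\top$. This is an orthogonal projection, and $\|\bP_0\|_2=1$. Adding and subtracting it gives
\begin{equation}\label{eq:split}
\bP_\X\X-\bP_\Y\Y=\bP_0(\X-\Y)+(\bP_\X-\bP_0)(\X-\Y)+(\bP_\X-\bP_\Y)\Y .
\end{equation}
The last two terms each contain a difference of attention matrices, so Proposition~\ref{prop:sens} applies to both.

\begin{theorem}\label{thm:main}
Let $R\ge\|\X_0\|_F+\delta_0$. For all weights, $\Attn$ is Lipschitz on $B_2(\X_0,\delta_0)$, and
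\begin{equation}\label{eq:main}
\Liploc\le\|\Wv\|_2\,\big(1+3aR^2\big).
\end{equation}
Moreover, with $C=\max\{1,\,N(N+1)R^2\}$,
\begin{equation}\label{eq:fixed}
\Liploc\le C\Big[\|\Wv\|_2\|\Wq\|_2\|\Wk\|_2+\|\Wv\|_2\Big].
\end{equation}
In particular, (\ref{eq:hu}) holds whenever $N(N+1)R^2\ge1$.
\end{theorem}

The choices $R=\|\X_0\|_F+\delta_0$ and $R=B+\delta_0$ give the two parts of the theorem of Hu et al. Proposition~\ref{prop:sens} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:proof}. The next statement, proved in Appendix~\ref{app:radius}, shows that no proof can cover the remaining radii.

\begin{proposition}[Necessity of the Radius Condition]\label{prop:radius}
If $N(N+1)R^2<1$, then (\ref{eq:hu}) fails for $\Wq=0$, every $\Wk$ and every $\Wv\ne0$, whatever the ball $B_2(\X_0,\delta_0)$.
\end{proposition}

\paragraph{Comparison with Existing Proofs.}
Table~\ref{tab:compare} records which derivatives each argument needs, and for which radii it yields (\ref{eq:hu}) for all weights. Appendix~\ref{app:compare} gives the details.

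\begin{table}[ht]
\caption{Routes to inequality (\ref{eq:hu}), for $N\ge2$.}
\label{tab:compare}
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{l|c|c|l}
\toprule
Argument & Attention Jacobian & Softmax Jacobian & Yields (\ref{eq:hu}) when\\
\midrule
Hu et al.~\cite{hu} & used & used & $R\ge1$\\
Castin et al.~\cite[Thm.~3.3]{castin} & used & used & $N(N+1)R^2\ge\sqrt{3N}$\\
Yudin et al.~\cite{yudin}, with $\|\bP_\X\|_2\le\sqrt N$ & used & used & $N(N+1)R^2\ge\sqrt N$\\
Two-term splitting (folklore) & not used & used & $N(N+1)R^2\ge\sqrt N$\\
This paper & not used & not used & $N(N+1)R^2\ge1$ (optimal)\\
\bottomrule
\end{tabular}}
\end{table}

\section{Consequence for SpecFormer}

For each head, SpecFormer adds to the training loss a multiple of $m=\|\Wq\|_2^2+\|\Wk\|_2^2+\|\Wv\|_2^2$. By the AM--GM inequality, the product of the three norms is at most $(m/3)^{3/2}$. Hence (\ref{eq:main}) gives
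\[
\Liploc\le\sqrt m+\frac{R^2m^{3/2}}{\sqrt{3D}} .
\]
The penalty therefore controls the local Lipschitz constant at every radius, and the correction to (\ref{eq:hu}) does not affect the motivation for the method.

\section{Conclusion}

The local Lipschitz bound behind SpecFormer follows from one inequality for attention matrices and one three-term identity. The proof needs no Jacobian, eigenvalue estimate or mean value theorem. It removes the factor $N(N+1)$, and it recovers the published inequality on exactly the range of radii where that inequality is valid.

\appendix

\section{Proof of Proposition~\ref{prop:sens} and Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}[of Proposition~\ref{prop:sens}]
If $0<q\le p\le1$, then $\log(p/q)\ge1-q/p\ge p-q$. By symmetry, $(p-q)^2\le(p-q)(\log p-\log q)$ for all $p,q\in(0,1]$. Put $\bD=\bP_\X-\bP_\Y$ and sum this inequality over the entries. With $\log$ taken entrywise,
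\[
\|\bD\|_F^2\le\langle\bD,\log\bP_\X-\log\bP_\Y\rangle=\langle\bD,\bS_\X-\bS_\Y\rangle .
\]
The equality holds because $\log\softmax(\bS)-\bS$ is constant along each row, and each row of $\bD$ sums to zero. By Cauchy--Schwarz,
\begin{align*}
\|\bD\|_F\le\|\bS_\X-\bS_\Y\|_F&=\|(\X-\Y)\A\X^\top+\Y\A(\X-\Y)^\top\|_F\\
&\le a\,\big(\|\X\|_2+\|\Y\|_2\big)\|\X-\Y\|_F ,
\end{align*}
which is (\ref{eq:sens}). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\X,\Y\in B_2(\X_0,\delta_0)$, so that $\|\X\|_F,\|\Y\|_F\le R$. Applying (\ref{eq:sens}) to the pairs $(\X,0)$ and $(\X,\Y)$ gives
\[
\|\bP_\X-\bP_0\|_F\le aR^2,\qquad \|\bP_\X-\bP_\Y\|_F\le2aR\,\|\X-\Y\|_F .
\]
Since $\|\bP_0\|_2=1$, bounding the three terms of (\ref{eq:split}) in turn gives
\[
\|\bP_\X\X-\bP_\Y\Y\|_F\le\big(1+aR^2+2aR^2\big)\|\X-\Y\|_F .
\]
Right multiplication by $\Wv$ costs a factor of at most $\|\Wv\|_2$, which proves (\ref{eq:main}).

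For $N\ge2$, inequality (\ref{eq:fixed}) follows because $1\le C$, $3R^2\le C$ and $a\le\|\Wq\|_2\|\Wk\|_2$. For $N=1$ it holds because $\Attn(\X)=\X\Wv$. \qed
\end{proof}

\begin{remark}
The appendix of~\cite{hu} defines $B$ with the spectral norm instead of the Frobenius norm. The same proof covers that reading. If we assume only $R\ge\|\X_0\|_2+\delta_0$, then $\|\X\|_2\le R$ and $\|\X\|_F\le\sqrt N R$ on the ball. Only the bound on the middle term of (\ref{eq:split}) changes, and the constant $3$ becomes $2+\sqrt N$. This is at most $N(N+1)$ for $N\ge2$, so (\ref{eq:fixed}) still holds.
\end{remark}

\section{Necessity of the Radius Condition}\label{app:radius}

\begin{proof}[of Proposition~\ref{prop:radius}]
With $\Wq=0$ the layer is the linear map $\X\mapsto\bP_0\X\Wv$. Choose a unit vector $\mathbf u$ with $\|\mathbf u^\top\Wv\|_2=\|\Wv\|_2$, and let $\X=\X_0+\delta_0\one\mathbf u^\top/\sqrt N$. Then $\|\X-\X_0\|_F=\delta_0$. Since $\bP_0\one=\one$,
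\[
\|\Attn(\X)-\Attn(\X_0)\|_F=\frac{\delta_0}{\sqrt N}\,\|\one\mathbf u^\top\Wv\|_F=\delta_0\|\Wv\|_2 .
\]
So the left side of (\ref{eq:hu}) is at least $\|\Wv\|_2$, while the right side equals $N(N+1)R^2\|\Wv\|_2<\|\Wv\|_2$. \qed
\end{proof}

By continuity, the same two inputs violate (\ref{eq:hu}) for all sufficiently small $\Wq$. The gap in~\cite{hu} lies in the estimate of a block row of the Jacobian. There the contribution $\|\Wv\|_2$ of the term $P_{ij}I$ is replaced by $(B+\delta_0)^2\|\Wv\|_2$, which presupposes $B+\delta_0\ge1$.

\section{Comparison with Existing Proofs}\label{app:compare}

Hu et al.~\cite{hu} differentiate the softmax, treat diagonal and off-diagonal blocks of the attention Jacobian separately, and estimate each block. They then assemble the block rows and pass from the Jacobian to the Lipschitz constant. None of these steps occurs in Appendix~\ref{app:proof}.

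Castin et al.~\cite[Theorem~3.3]{castin} estimate three terms of the differential. For tokens of norm at most $\rho$ they obtain the constant
\[
\sqrt3\,\|\Wv\|_2\big(a^2\rho^4(4N+1)+N\big)^{1/2},
\]
and Table~\ref{tab:compare} uses $\rho=R$. They also record a mean-field bound $\|\Wv\|_2(1+3a\rho^2)e^{2a\rho^2}$, which they attribute to computations of Geshkovski et al. Inequality (\ref{eq:main}) has the same form without the exponential, but it assumes a bound on the whole input matrix. Tokens of norm $\rho$ give $\|\X\|_F^2=N\rho^2$, so (\ref{eq:main}) does not supersede these token-wise results.

Yudin et al.~\cite[Theorem~3]{yudin} bound the norm of the Jacobian at $\X$ by
\[
\|\Wv\|_2\Big(\|\bP_\X\|_2+2a\|\X\|_2^2\max_i\|\operatorname{diag}(\mathbf p_i)-\mathbf p_i\mathbf p_i^\top\|_2\Big),
\]
where $\mathbf p_i^\top$ is the $i$th row of $\bP_\X$. The maximum is at most $1/2$, and a row-stochastic matrix has spectral norm at most $\sqrt N$. This gives $\|\Wv\|_2(\sqrt N+aR^2)$, which is smaller than (\ref{eq:main}) when $aR^2$ is large. We have not optimized our constant; using the sharp Lipschitz constant of softmax~\cite{nair,yudin} in Proposition~\ref{prop:sens} would replace $3$ by $3/2$.

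The shortest earlier route we know reaches the same bound $\|\Wv\|_2(\sqrt N+aR^2)$ from the two-term splitting $\bP_\X(\X-\Y)+(\bP_\X-\bP_\Y)\Y$. Written in full, it computes the softmax Jacobian, bounds its spectral norm, applies the mean value theorem, and separately proves $\|\bP_\X\|_2\le\sqrt N$. In Appendix~\ref{app:proof}, the scalar inequality for the logarithm replaces the first three steps. The fourth is no longer a separate estimate, since it is replaced by the case $\Y=0$ of (\ref{eq:sens}). This last change is also what covers the radii with $1\le N(N+1)R^2<\sqrt N$, which the two-term argument misses.

\end{document}
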